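# Datalog Rewritability of Ontology-Mediated Queries on Databases of Bounded Cliquewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which ontology-mediated queries (OMQs) can be rewritten into Datalog when the rewriting only has to be correct on databases of bounded cliquewidth. For $\mathcal{ALCI}$ ontologies and atomic queries, we prove a decidable dichotomy. Either $O(k)$ variables per rule suffice on all databases of cliquewidth $k$, or, for every fixed sufficiently large $k$, databases with $n$ constants require $\Theta(\log n)$ variables. Non-3-colorability is of the second kind. Every OMQ that is not coNP-hard on unrestricted databases is of the first kind, and this rewritability result extends to Boolean unions of conjunctive queries with polynomially many variables in $k$. All these OMQs become rewritable if linear cliquewidth is bounded or if stratified negation is admitted.

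## 1 Introduction

A standard way to answer an ontology-mediated query (OMQ) is to rewrite it into Datalog and pass the result to a database engine. For expressive description logics such as $\mathcal{ALC}$ and $\mathcal{ALCI}$, this is not always possible. Some OMQs are coNP-hard, and others are in PTime and still have no rewriting (Bienvenu et al. 2014). Lutz, Sabellek, and Schulze (2022) approach the hardness by restricting the data. They show that on databases of bounded cliquewidth, OMQs from $(\mathcal{ALCI},\mathrm{UCQ})$ can be evaluated in linear time by dynamic programming over a given $k$-expression.

We ask whether bounded cliquewidth also restores *rewritability*. A rewriting would need no $k$-expression and no special-purpose algorithm. For bounded treewidth and atomic queries (AQs), the answer is yes (Dalmau, Kolaitis, and Vardi 2002), because the variables of a rule can hold an entire bag. They cannot hold a label class of a $k$-expression, which may be arbitrarily large.

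The answer turns out to depend on the OMQ. We identify a decidable obstruction, called a *switch*, in the constraint satisfaction templates of an OMQ from $(\mathcal{ALCI},\mathrm{AQ})$. Without a switch, there is a rewriting with $O(k)$ variables per rule for the databases of cliquewidth $k$. With a switch, and for fixed sufficiently large $k$, the databases with $n$ constants need $\Theta(\log n)$ variables, so no single rewriting exists. The lower bound uses no complexity assumption and allows inequalities and negated database atoms. It applies to non-3-colorability.

A switch makes an OMQ coNP-hard on unrestricted databases. Thus, unless $\mathrm{P}=\mathrm{NP}$, *every OMQ from $(\mathcal{ALCI},\mathrm{AQ})$ with PTime data complexity is Datalog rewritable on every class of bounded cliquewidth*. We prove the same for Boolean unions of conjunctive queries (UCQs). Some coNP-hard OMQs have no switch either, so the dividing line differs from those for tractability and for unrestricted rewritability.

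Finally, switches do no harm on databases of bounded *linear* cliquewidth, or when stratified negation is available. Figure 1 gives an overview.

| | Linear cliquewidth $k$ | Cliquewidth $k$ |
|---|---|---|
| AQ, no switch | $O(k)$ | $O(k)$ |
| AQ, switch | $O(k)$ | $\Theta(\log n)$ for fixed large $k$ |
| Boolean UCQ, not coNP-hard | $\mathrm{poly}(k)$ | $\mathrm{poly}(k)$ |
| Boolean UCQ | $\mathrm{poly}(k)$ | $\mathrm{poly}(k)\cdot\log n$ |

*Figure 1: Variables per rule in Datalog rewritings of a fixed $\mathcal{ALCI}$ OMQ. Entries without $\Theta$ are upper bounds.*

**Related Work.** On unrestricted instances, the constraint satisfaction problems (CSPs) solvable in Datalog were characterized by Barto and Kozik (2014). For the consequences for OMQs, see Bienvenu et al. (2014) and Feier, Kuusisto, and Lutz (2019). Atserias, Bulatov, and Dalmau (2007) show that local consistency is correct on a class of instances for *all* templates exactly if the cores of the instances have bounded treewidth. Their template grows with the instance, whereas ours is fixed.

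On graphs of bounded cliquewidth, fixed-point logic with counting captures PTime (Grohe and Neuen 2019), and decompositions can be produced by MSO transductions (Siebertz 2026). Both formalisms go far beyond Datalog. Our main upper bound uses absorption (Barto and Kozik 2012) and a variant of the center lemma of Zhuk (2021). Other borrowed techniques are credited where they occur.

## 2 Preliminaries

**Ontology-Mediated Querying.** Structures are finite and relational, and $S[X]$ is the substructure of $S$ induced by $X$. A *database* is a structure over concept names (unary) and role names (binary). Its elements are called constants.

An *OMQ* $Q=(\mathcal O,\Sigma,q)$ consists of an ontology, a finite database signature, and a query. The set $Q(D)$ contains the tuples over a $\Sigma$-database $D$ that are answers to $q$ in all models of $\mathcal O$ and $D$. In $(\mathcal{ALCI},\mathrm{AQ})$, the query has the form $A(x)$, and in $(\mathcal{ALCI},\mathrm{UCQ})$ it is a UCQ. We use $\mathcal{ALCI}$ only through known translations, stated where needed. The OMQ is always fixed, and constants in the $O$-notation may depend on it.

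**Cliquewidth.** A *$k$-expression* builds a database whose constants carry labels from $\{1,\dots,k\}$. It has four operations:

- introduce one labeled constant, with any facts about it;
- take a disjoint union;
- add all $r$-facts from label $i$ to label $j\neq i$;
- rename a label.

A database has *cliquewidth* at most $k$ if a $k$-expression builds it. For *linear cliquewidth*, each union must have an argument with only one constant.

A *layout* of a structure is a rooted binary tree whose leaves are its elements. We write $V_s$ for the set of leaves below node $s$. The layout is *linear* if each inner node has a leaf child. Two constants in $V_s$ are *$s$-twins* if they have the same role facts to and from each constant outside $V_s$. The unions of a $k$-expression form a layout in which every $V_s$ has at most $k$ classes of $s$-twins.

**Rewritings.** A program $\Pi$ is a *rewriting of $Q$ on* a class of databases if $\Pi(D)=Q(D)$ for all $\Sigma$-databases $D$ in the class. Programs contain no constants, and variables range over the domain of the input. An *$\ell$-variable* program has at most $\ell$ variables per rule. *Semipositive* Datalog admits inequalities and negated database atoms in rule bodies. *Stratified* Datalog also admits the negation of predicates defined in earlier strata.

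**Templates.** A *template* $(B,\bar b)$ is a structure with a tuple of at most one distinguished element, which homomorphisms must preserve. A set of templates is *reduced* if every endomorphism of a member is an automorphism and there is no homomorphism between distinct members. Any finite set can be reduced, by taking cores and discarding members, without changing which structures map to some member.

By Bienvenu et al. (2014), for each $Q\in(\mathcal{ALCI},\mathrm{AQ})$ one can compute a finite reduced set of templates over $\Sigma$, the *templates of $Q$*, such that
$$c\in Q(D)\iff (D,c)\not\to(B,b)\text{ for all templates }(B,b)\text{ of }Q .$$

**The Pebble Game.** In the existential $\ell$-pebble game from $S$ to $B$, Spoiler pebbles elements of $S$ and Duplicator answers in $B$. A *position* is a partial map $h$ from $S$ to $B$ with at most $\ell$ elements in its domain. The *$\ell$-winning* positions for Spoiler form the least set that contains $h$ whenever

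1. $h$ is not a homomorphism from $S[\operatorname{dom}h]$ to $B$, or
2. a restriction of $h$ is $\ell$-winning, or
3. $|\operatorname{dom}h|<\ell$ and, for some $v\notin\operatorname{dom}h$, all extensions of $h$ to $v$ are $\ell$-winning.

The next lemma is standard (Feder and Vardi 1998; Kolaitis and Vardi 2000). The product in Point 2 is an idea of Feder and Vardi (2003).

**Lemma 1.** *Let $(B,\bar b)$ be a template and let $\ell$ be at least the maximum arity.*

1. *There is an $\ell$-variable Datalog program that returns $\bar c$ on $S$ whenever $\bar c\mapsto\bar b$ is $\ell$-winning, and never when $(S,\bar c)\to(B,\bar b)$.*
2. *If $c\mapsto b$ is not $\ell$-winning and an $\ell$-variable semipositive program returns $c$ on $S$, then it returns $(c,b)$ on $S\times B$.*

*Proof.* For Point 1, take a predicate $\mathit{Bad}_{\bar a}(\bar x)$ for each tuple $\bar a$ over $B$ of length at most $\ell$, and write the three clauses above as rules. If $\mathit{Bad}_{\bar a}(\bar c)$ is derived, then no homomorphism maps $\bar c$ to $\bar a$.

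For Point 2, we show by induction on derivations that if a fact is derived on $S$ and a non-winning $h$ is defined on its elements, then its image under $v\mapsto(v,h(v))$ is derived on $S\times B$. Restrict $h$ to the head of the last rule instance, and extend it to a non-winning position on all elements of that instance. The resulting map into $S\times B$ is a partial isomorphism, so it preserves the database literals and inequalities in the body. The induction hypothesis covers the remaining atoms. ∎

**Switches.** To cover UCQs later, we admit templates of any maximum arity $d$. Dividing the positions of a relation of $B$ into two nonempty groups turns it into a binary relation between tuples, called a *split relation*. For AQs, the split relations are just the roles and their inverses, and all tuples have length one.

In this paper, a *polymorphism* is a homomorphism $f:B^m\to B$ that is *idempotent*, that is, $f(a,\dots,a)=a$. It acts coordinatewise on tuples and on maps into $B$. A set of tuples or maps is *closed* if all polymorphisms preserve it.

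A pair $(U,P)$ of sets of tuples is *disjunctive* if every ternary polymorphism maps some triple from
$$(P\times U\times U)\cup(U\times P\times U)\cup(U\times U\times P)$$
into $P$. A *switch* consists of a split relation $R$ and disjunctive pairs $(U,P)$ and $(U',P')$ such that
$$(U\times U')\cup(U\times P')\cup(P\times U')\subseteq R\qquad\text{and}\qquad (P\times P')\cap R=\emptyset .$$
The four sets are then nonempty, and $U\cap P=U'\cap P'=\emptyset$. Think of $P,P'$ as "on" and of $U,U'$ as "off". An $R$-fact forbids that both of its ends are on. At either end, the template can demand that one of three alternatives is on.

**Example 1.** Let $\Sigma=\{r\}$ and $q=A(x)$. Let $\mathcal O$ consist of $\top\sqsubseteq C_1\sqcup C_2\sqcup C_3$ and $C_i\sqcap\exists r.C_i\sqsubseteq\bot$ for $1\le i\le 3$. This OMQ expresses non-3-colorability. Its template is $K_3$, whose idempotent polymorphisms are the projections. So $(\{2\},\{1\})$ and $(\{3\},\{1\})$ form a switch.

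In contrast, a template whose roles are partial functions has no switch. Take elements $0,1,e_1,e_2,e_3$, and let $r_i$ map $e_j$ to $1$ if $i=j$ and to $0$ otherwise. The corresponding OMQ is coNP-hard, as it expresses the unsatisfiability of 1-in-3-SAT instances.

## 3 Upper Bounds and Rewritings

All rewritings in this section are conjunctions, over the templates, of the programs from Lemma 1. They are therefore sound on all databases. Our task is to bound the number of pebbles that Spoiler needs.

A *cut* of a structure $S$ is a partition $(V_1,V_2)$ of its domain. A fact with entries on both sides is *crossing*. We write it as $R(x,y)$, where $x$ and $y$ are the tuples of entries in $V_1$ and $V_2$, and $R$ records both the symbol and the division of its positions. A *biclique* $(R,Z,Z')$ consists of sets of tuples over $V_1$ and $V_2$ such that $R(x,y)$ is a fact for all $x\in Z$ and $y\in Z'$.

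The cut has *order* at most $\kappa$ if $\kappa$ bicliques cover all crossing facts. This is inherited by induced substructures. A layout has *width* at most $\kappa$ if all cuts given by its edges have order at most $\kappa$. We always take $\kappa\ge1$. A $k$-expression gives a layout of width at most $2k|\Sigma|$, with one biclique for each twin class, role name, and direction.

### 3.1 $\mathcal{ALCI}$ with AQs

**Theorem 1.** *Every OMQ from $(\mathcal{ALCI},\mathrm{AQ})$ has a Datalog rewriting with*

1. *$O(k\log n)$ variables on the databases of cliquewidth at most $k$ with at most $n$ constants, for $n\geq 2$;*
2. *$O(k)$ variables on the databases of linear cliquewidth at most $k$.*

Fix a cut $(V_1,V_2)$ and partial maps $f,g$ from $V_1$ to $B$. Say that $g$ *represents* $f$ if for every crossing fact $R(x,y)$ with $f$ defined on $x$, there is a fact $R(x',y)$ with $g$ defined on $x'$ and $g(x')=f(x)$. This relation is transitive. Put $\beta=d|B|^d$.

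**Lemma 2.** *If the cut has order at most $\kappa$, then every $f$ is represented by a restriction to at most $\beta\kappa$ elements.*

*Proof.* For each biclique $(R,Z,Z')$ of the cover and each value that $f$ takes on $Z$, keep one tuple of $Z$ with that value. ∎

Theorem 1 follows from the next lemma.

**Lemma 3.** *Let $(S,\bar c)\not\to(B,\bar b)$, where $S$ has at most $n$ elements, $n\geq2$, and a layout of width at most $\kappa$. Then Spoiler wins from $\bar c\mapsto\bar b$ with $O(\kappa\log n)$ pebbles, and with $O(\kappa)$ pebbles if the layout is linear.*

*Proof.* Call a partial map on $V_s$ *good for $s$* if it has at most $\beta\kappa$ elements and represents a homomorphism $S[V_s]\to B$ compatible with $\bar c\mapsto\bar b$. No map is good for the root. We show that Spoiler, leaving earlier pebbles in place, can win or pebble a good map for $s$. At a leaf, he pebbles that leaf.

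Let $s$ have children $s_1,s_2$ with $|V_{s_1}|\ge|V_{s_2}|$. Spoiler obtains a good map $g_1$ for $s_1$, keeps it, and obtains a good map $g_2$ for $s_2$. Let them represent the homomorphisms $f_1$ and $f_2$. Unless he has won, $g_1\cup g_2$ is a partial homomorphism.

Take a fact that meets $V_s$ but lies in neither $V_{s_1}$ nor $V_{s_2}$. We can replace first its entries in $V_{s_1}$, and then those in $V_{s_2}$, by pebbled entries with the same values, and still have a fact. For facts inside $V_s$, this shows that $f_1\cup f_2$ is a homomorphism. For the other facts, it shows that $g_1\cup g_2$ represents $f_1\cup f_2$. Lemma 2 now yields a good map for $s$.

The number $\ell_s$ of pebbles used satisfies $\ell_s\le\max(\ell_{s_1},\beta\kappa+\ell_{s_2})$. Hence $\ell_s\le1+\beta\kappa\log_2|V_s|$, and $\ell_s\le 1+\beta\kappa$ in a linear layout. ∎

### 3.2 AQs without a Switch

**Theorem 2.** *If no template of $Q\in(\mathcal{ALCI},\mathrm{AQ})$ has a switch, then $Q$ has a Datalog rewriting with $O(k)$ variables on the databases of cliquewidth at most $k$.*

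The logarithm in Lemma 3 arises because Spoiler must return from one subtree to finish his work at the parent. We show that without a switch, he can choose one side of a cut and never return. Throughout this subsection, $B$ has no switch.

Let $U\subseteq A$ be closed sets of tuples. Then $U$ *absorbs* $A$ if some polymorphism $t$ of arity at least two maps into $U$ whenever all arguments are in $A$ and at most one is outside $U$. If $t$ can be chosen binary, then $U$ *2-absorbs* $A$.

Write $f*g$ for $f(g(\bar x_1),\dots,g(\bar x_m))$ with disjoint tuples of variables. If $f$ or $g$ witnesses an absorption, then so does $f*g$. We can thus fix one polymorphism $t$, of arity $m\geq 2$, that witnesses all absorptions between closed sets of tuples of length at most $d$.

The next lemma is a variant of the center lemma of Zhuk (2021), with the absence of a switch in place of the absence of projective subuniverses.

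**Lemma 4.** *Let $R$ be a split relation and let $A,A'$ be closed sets of tuples of the matching lengths. For $a\in A$ let $N(a)=\{a'\in A'\mid(a,a')\in R\}$, and let $U=\{a\in A\mid N(a)=A'\}$. Then $U$ absorbs $A$, or some $N(a)\ne A'$ 2-absorbs $A'$.*

*Proof.* By idempotence, $U$ and all $N(a)$ are closed. Every ternary polymorphism $f$ satisfies
$$f(N(a_1),N(a_2),N(a_3))\subseteq N(f(a_1,a_2,a_3)).\tag{1}$$
Assume that the second alternative fails. List the distinct sets $N(a)\neq A'$ as $W_1,\dots,W_e$ by nondecreasing size, and let $P_j=\{a\in A\mid N(a)=W_j\}$. If $e=0$, then $U=A$ and we are done.

We claim that no pair $(U,P_j)$ is disjunctive. Suppose one is. Then $(W_j,A'\setminus W_j)$ is not, since the two pairs would form a switch. As $A'$ and $W_j$ are closed, some ternary polymorphism $g$ therefore witnesses that $W_j$ absorbs $A'$. Since $(U,P_j)$ is disjunctive, after permuting the arguments of $g$ we have $g(p,u,u')\in P_j$ for some $p\in P_j$ and $u,u'\in U$. By (1), $g(W_j,A',A')\subseteq W_j$. We also have $g(A',W_j,W_j)\subseteq W_j$. So $g(x,y,y)$ witnesses that $W_j$ 2-absorbs $A'$, a contradiction.

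Hence for each $j$ there is a ternary polymorphism $f_j$ that avoids $P_j$ whenever one argument is in $P_j$ and the others are in $U$. Put $A^{(j)}=A\setminus(P_1\cup\dots\cup P_j)$, so that $A^{(0)}=A$ and $A^{(e)}=U$.

Let $a^+$ be a value of $f_j$ on one argument $a\in A^{(j-1)}$ and two arguments from $U$, in any order. By (1), $N(a)\subseteq N(a^+)$. If $a^+\in P_i$ with $i\le j$, then the ordering by size forces $N(a)=W_i$ and $i=j$. This contradicts the choice of $f_j$, so $a^+\in A^{(j)}$. It follows that $f_e*(\cdots*(f_2*f_1))$ witnesses that $U$ absorbs $A$. ∎

We next derive a Helly-type property of bicliques. Consider at most $2\kappa$ indices that come in pairs $\{i,i^*\}$, one pair for the two sides of each biclique. Each index has

- a split relation $R_i$, where $R_{i^*}=R_i^{-1}$;
- a set $Z_i$ of tuples over a finite set $V$;
- a closed set $A_i$ of tuples over $B$.

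Let $F$ be a closed set of maps $f:V\to B$ that satisfy $f(Z_i)\subseteq A_i$ for all $i$. Put
$$U_i=\{a\in A_i\mid \{a\}\times A_{i^*}\subseteq R_i\}.$$
A *test* is a pair $(i,z)$ with $z\in Z_i$. A map $f$ *passes* it if $f(z)\in U_i$.

**Lemma 5.** *Let $\sigma=\sum_i|A_i|$. Suppose that every set of at most $m+\sigma$ tests is passed by some $f\in F$. Then some $f\in F$ satisfies $f(Z_i)\times f(Z_{i^*})\subseteq R_i$ for all $i$.*

*Proof.* We use induction on $\sigma$.

Suppose first that for some $i$, a closed set $W$ with $U_i\subseteq W\subsetneq A_i$ 2-absorbs $A_i$, with witness $g$. Replace $A_i$ by $W$, and $F$ by $F'=\{f\in F\mid f(Z_i)\subseteq W\}$. No set $U_j$ shrinks.

Let $J$ be a set of at most $m+\sigma-1$ tests. For each $z\in Z_i$, choose $f_z\in F$ that passes $J$ and $(i,z)$, and combine these maps one after the other using $g$. The result passes $J$, because the $U_j$ are closed. It maps each $z\in Z_i$ into $W$, because $f_z(z)\in W$. So some member of $F'$ passes $J$, which is also true if $Z_i=\emptyset$. The induction hypothesis applies.

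Suppose now that there is no such $W$. In Lemma 4, applied to $R_i$, $A_i$, and $A_{i^*}$, every $N(a)$ contains $U_{i^*}$. Hence each $U_i$ absorbs $A_i$. We show by induction on $|J|$ that every set $J$ of tests is passed by a member of $F$. This is given for $|J|\le m$. Otherwise choose $m$ distinct tests in $J$, and let $f_j\in F$ pass all of $J$ except possibly the $j$-th chosen test. Then $t(f_1,\dots,f_m)$ passes $J$. A map that passes all tests is as required. ∎

Say that a position $h$ *fails on* $X$ if no homomorphism $S[X\cup\operatorname{dom}h]\to B$ extends $h$.

**Lemma 6.** *Let $h$ fail on $X$, and let $(V_1,V_2)$ be a cut of order at most $\kappa$. With $O(\kappa)$ further pebbles, all placed in $X$, Spoiler can win or reach an extension of $h$ that fails on $X\cap V_1$ or on $X\cap V_2$.*

*Proof.* Let $S'=S[X\cup\operatorname{dom}h]$, and cover its crossing facts by at most $\kappa$ bicliques $(R_i,Z_i,Z_{i^*})$. Spoiler plays in rounds. Each round starts from a position $g\supseteq h$, initially $h$. Define
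$$A_i=\{a\mid (a,g(z))\in R_i\text{ for all }z\in Z_{i^*}\text{ on which }g\text{ is defined}\}.$$
Let $F$ consist of the maps from $S'$ to $B$ that extend $g$, preserve all non-crossing facts, and send each $Z_i$ into $A_i$. These sets are closed.

No member of $F$ preserves all crossing facts, since $h$ fails on $X$. By Lemma 5, there is a set $J$ of at most $m+2\kappa|B|^d$ tests that no member of $F$ passes. Spoiler pebbles all tuples in $J$, reaching a position $g'$. If he has won, or if $g'$ fails on one of the two sides, we are done.

Otherwise, the homomorphisms that extend $g'$ on the two sides combine to a map $f\in F$. So some $(i,z)\in J$ has $g'(z)=f(z)\in A_i\setminus U_i$. Spoiler keeps $g$ and the pebbles on $z$, lifts the others, and starts a new round. The set $A_{i^*}$ has now become strictly smaller, and no $A_j$ has grown. This can happen at most $2\kappa|B|^d$ times, and each time at most $d$ pebbles are added to $g$. ∎

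It remains to prevent the pebbles from accumulating. We do so by choosing cuts that divide them evenly, as in the treewidth approximation of Robertson and Seymour (1995). The following lemma completes the proof of Theorem 2.

**Lemma 7.** *Let $B$ have no switch and let $(S,\bar c)\not\to(B,\bar b)$, where $S$ has a layout of width at most $\kappa$. Then Spoiler wins from $\bar c\mapsto\bar b$ with $O(\kappa)$ pebbles.*

*Proof.* Spoiler maintains a connected set $C$ of nodes of the layout and a position that fails on the set $X_C$ of elements of $S$ in $C$. Initially $C$ is the whole tree. In each step he deletes an edge inside $C$, applies Lemma 6 to its cut, and continues with the part on which the position fails. When $C$ is a single node, he pebbles $X_C$ and wins.

Let $\pi=O(\kappa)$ be the bound from Lemma 6. Call an edge with exactly one end in $C$ a *boundary edge*.

*Pebbles outside $X_C$.* After each step, Spoiler treats the boundary edges in turn. He replaces the part of the position $h$ that lies beyond the edge by a representing restriction from Lemma 2. The new position still fails on $X_C$, provided he had not already won. Indeed, suppose that a homomorphism $f$ extended it to $X_C$. Then $f\cup h$ would preserve the facts on the near side because $f$ does, those on the far side because $h$ does, and the crossing facts by representation. Thus at most $\beta\kappa$ pebbles per boundary edge remain outside $X_C$.

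*Choice of edges.* Consider a tree with at least two nodes, degrees at most three, and node weights in $[0,2]$ of total $w$. It has an edge both of whose sides weigh at most $2w/3+1$. Otherwise, orient each edge towards its heavy side and take a sink. Each branch at the sink weighs less than $w/3-1$, so $w<3(w/3-1)+2$, which is false.

In odd steps, Spoiler weights each node of $C$ by its number of boundary edges. In even steps, he gives weight one to the pebbled elements of $X_C$ and zero to all other nodes. Suppose that before an odd step there are at most $9$ boundary edges and at most $5\pi+3$ pebbles in $X_C$, as is true initially. After that step, the bounds are $8$ and $6\pi+3$. After the next step, they are $9$ and $\frac23(6\pi+3)+1+\pi=5\pi+3$. So $O(\kappa)$ pebbles suffice throughout. ∎

### 3.3 $\mathcal{ALCI}$ with UCQs

**Theorem 3.** *For every Boolean $Q\in(\mathcal{ALCI},\mathrm{UCQ})$ there is a $d$ such that both points of Theorem 1 hold for $Q$ with $O(k^d\log n)$ and $O(k^d)$ variables, respectively. Moreover, $Q$ is coNP-hard on unrestricted databases or, for every $k$, has a Datalog rewriting with $O(k^d)$ variables on the databases of cliquewidth at most $k$.*

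*Proof.* $Q$ is equivalent to a monadic disjunctive Datalog program (Bienvenu et al. 2014). We apply the translation of Feder and Vardi, as stated by Feier, Kuusisto, and Lutz (2019, Theorems 3.2 and 3.3). It provides a number $d$, finitely many symbols $R_p$ for conjunctions $p(\bar x)$ of $\Sigma$-atoms in at most $d$ variables, and a finite set $\mathcal T$ of templates over these symbols. We may take $\mathcal T$ to be reduced. It has two properties.

(a) $D\models Q$ iff $\widehat D=\{R_p(\bar a)\mid D\models p(\bar a)\}$ maps to no member of $\mathcal T$.

(b) If $S$ has girth greater than $d$, then $S$ maps to no member of $\mathcal T$ iff $Q$ holds on the database obtained by replacing each fact $R_p(\bar a)$ with the atoms of $p(\bar a)$.

Take the layout given by a $k$-expression for $D$, and a node $s$. Group the crossing facts $R(x,y)$ of $\widehat D$ by $R$ and by the $s$-twin classes of the entries of $x$. Each group is a biclique. So $\widehat D$ inherits a layout of width $O(k^d)$, which is linear if the original one is. As $\widehat D$ is defined from $D$ by Datalog rules, the first assertion follows from (a) and Lemma 3.

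If no member of $\mathcal T$ has a switch, Lemma 7 gives the required rewriting. Otherwise, Lemma 8 below shows that it is NP-hard to decide whether a structure maps to a member of $\mathcal T$. By Kun (2013, Theorem 1), any structure can be converted in polynomial time into one of girth greater than $d$ that maps to the same members of $\mathcal T$. By (b), $Q$ is coNP-hard. ∎

## 4 Lower Bounds

We show that a switch makes the logarithm in Theorem 1 unavoidable.

**Theorem 4.** *Let some template of $Q\in(\mathcal{ALCI},\mathrm{AQ})$ have a switch. Then $Q$ is coNP-hard on unrestricted databases. Moreover, there is a $k_0$ such that every semipositive rewriting of $Q$ on the databases of cliquewidth at most $k_0$ with at most $n$ constants needs $\log_7n-O(1)$ variables.*

Whether a template has a switch can be checked by exhaustive search. Theorems 1, 2, and 4 thus give the dichotomy.

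**Corollary 1.** *For $Q\in(\mathcal{ALCI},\mathrm{AQ})$, exactly one of the following holds, and it is decidable which.*

1. *For every $k$, $Q$ has a Datalog rewriting with $O(k)$ variables on the databases of cliquewidth at most $k$.*
2. *For every fixed sufficiently large $k$, the least number of variables in a Datalog rewriting on the databases of cliquewidth at most $k$ with at most $n$ constants is $\Theta(\log n)$.*

*In the second case, $Q$ is coNP-hard on unrestricted databases.*

To prove Theorem 4, fix a member $(B,\bar b)$ of a reduced set $\mathcal T$ of templates, and a switch $R,(U,P),(U',P')$ in it.

A *network* consists of *left* and *right gates*, each with three *ports*, and of *links* between ports of left gates and ports of right gates. A *selection* picks one port at each of some gates. It is *total* if it does so at all gates, and *valid* if it picks no two linked ports.

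We turn a network $N$ into a structure $S_N$, using the indicator construction of Jeavons, Cohen, and Gyssens (1997). Start with a *base* copy of $B$. For each gate, add a copy of $B^3$ and identify its diagonal with the base. Port $j$ of a left gate stands for the set of tuples in its copy whose $j$-th projection is in $P$ and whose other two projections are in $U$. Right gates use $P'$ and $U'$. For each link, add $R(x,y)$ for all $x$ in its left port and all $y$ in its right port.

For a selection $\sigma$, let $\varphi_\sigma$ be the identity on the base and the $j$-th projection on each gate where $\sigma$ picks port $j$.

**Lemma 8.** *If $\sigma$ is valid, then $\varphi_\sigma$ is a partial homomorphism. The structure $(S_N,\bar b)$ maps to a member of $\mathcal T$ iff $N$ has a valid total selection. Deciding this is NP-hard.*

*Proof.* The map $\varphi_\sigma$ sends picked ports into $P$ or $P'$, and the other ports of the same gates into $U$ or $U'$. This proves the first claim and the "if" direction.

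Conversely, a homomorphism to a member of $\mathcal T$ must go to $(B,\bar b)$ and be an automorphism on the base, since $\mathcal T$ is reduced. After composing with the inverse of that automorphism, it is a ternary polymorphism on each gate. By disjunctivity, each gate has a port containing a tuple that is sent into $P$ or $P'$, respectively. Picking these ports is valid because $P\times P'$ is disjoint from $R$.

For hardness, reduce from 3SAT. Use a left gate for each clause, with one port per literal. For each pair of complementary literal occurrences, add a right gate. Link its first port to one occurrence and its other two ports to the other. A valid total selection exists iff one can pick a literal from each clause without picking a complementary pair. ∎

This proves the first part of Theorem 4. For the second part, we define left and right networks of *level* $h$. Each has three disjoint sets of ports, its *bundles*, which belong to gates of its own side. A network of level $0$ is a single gate, and each of its ports is a bundle.

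A network of level $h+1$ consists of seven disjoint networks $N_1,\dots,N_7$ of level $h$. Those with odd index are of its own side, and the others are of the opposite side. Their bundles are used as shown in Figure 2. All ports marked $\rightarrow$ in $N_i$ are linked to all ports marked $\leftarrow$ in $N_{i+1}$. Bundle $j$ of the new network is $F_j\cup F_{j+3}$.

| | $N_1$ | $N_2$ | $N_3$ | $N_4$ | $N_5$ | $N_6$ | $N_7$ |
|---|---|---|---|---|---|---|---|
| bundle 1 | $F_1$ | $\leftarrow$ | $\leftarrow$ | $\leftarrow$ | $\leftarrow$ | $\leftarrow$ | $\leftarrow$ |
| bundle 2 | $F_2$ | $\rightarrow$ | $F_3$ | $\rightarrow$ | $F_4$ | $\rightarrow$ | $F_5$ |
| bundle 3 | $\rightarrow$ | $\rightarrow$ | $\rightarrow$ | $\rightarrow$ | $\rightarrow$ | $\rightarrow$ | $F_6$ |

*Figure 2: The recursive step.*

Every valid total selection must use a bundle, but Duplicator can hide this. Intuitively, Spoiler needs all his pebbles to make one $N_i$ reveal a bundle, so only one does so at any time. Duplicator lets it point towards the middle, beyond which all three new bundles are still available.

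Call a valid total selection a *$j$-selection* if it picks no port from the two bundles other than $j$.

**Lemma 9.** *Let $N$ have level $h$. Every valid total selection of $N$ picks a port in some bundle. Yet there is a nonempty family $\mathcal S(N)$ of selections, each on at most $h$ gates, such that:*

*(a) $\mathcal S(N)$ is closed under restriction, and each member on fewer than $h$ gates extends within $\mathcal S(N)$ to any further gate;*

*(b) no member picks a port in a bundle;*

*(c) every member extends to a $j$-selection, for each $j\in\{1,2,3\}$.*

*Proof.* At level $0$, take $\mathcal S(N)=\{\emptyset\}$. Now let $N$ have level $h+1$.

Suppose that a valid total selection avoids $F_1,\dots,F_6$. By induction, it uses a port marked $\rightarrow$ in $N_1$. It then avoids $\leftarrow$ in $N_2$ and so uses $\rightarrow$ there. Continuing, it uses no bundle of $N_7$, a contradiction.

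An *inward selection* of $N_i$ is a $3$-selection if $i\le4$ and a $1$-selection if $i\ge5$. Write $\sigma_i$ for the restriction of $\sigma$ to $N_i$. Let $\mathcal S(N)$ contain $\emptyset$ and every $\sigma$ on at most $h+1$ gates that has a *committed index* $i$. This means that $\sigma_i$ is nonempty and extends to an inward selection of $N_i$, and that $\sigma_l\in\mathcal S(N_l)$ for all $l\ne i$.

(a) A restriction of $\sigma$ keeps the committed index $i$ unless $\sigma_i$ becomes empty. In that case, by (c) at level $h$, any index with a nonempty part is committed.

For extension, let $\sigma$ have at most $h$ gates and take a new gate in $N_l$. If $\sigma=\emptyset$, follow an inward selection of $N_l$, which exists by (c). If $l=i$, follow an inward selection that extends $\sigma_i$. Otherwise $\sigma_l$ has fewer than $h$ gates, since $\sigma_i\ne\emptyset$, and we extend it within $\mathcal S(N_l)$.

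(b) Inward selections avoid $F_1,\dots,F_6$, and so do the members of each $\mathcal S(N_l)$.

(c) Let $i$ be committed, or arbitrary if $\sigma=\emptyset$. Let $F=F_{j+3}$ if $i\le4$, and $F=F_j$ otherwise. Say that $F$ is bundle $e$ of $N_p$. Then $i<p$ in the first case and $i>p$ in the second. Extend $\sigma_l$ to a $3$-selection for $l<p$, to an $e$-selection for $l=p$, and to a $1$-selection for $l>p$. For $l=i$ this is possible because the required selection is inward, and for $l\ne i$ it is possible by induction.

No port marked $\leftarrow$ is picked in $N_1,\dots,N_p$, and none marked $\rightarrow$ in $N_p,\dots,N_7$. So the union is valid. Among $F_1,\dots,F_6$ it uses only $F$. ∎

*Proof of Theorem 4, second part.* The signature is now binary and $\bar b=b$. For $h\geq 2$, take a left network $N$ and a right network $N'$ of level $h$. Link all bundle ports of $N$ to all bundle ports of $N'$, and let $D_h$ be the resulting database. By Lemma 9 there is no valid total selection, so $b\in Q(D_h)$ by Lemma 8. On the other hand, the projection to $B$ shows that $(b,b)\notin Q(D_h\times B)$.

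Consider the restrictions to at most $h$ constants of the maps $\varphi_{\sigma\cup\sigma'}$ with $\sigma\in\mathcal S(N)$ and $\sigma'\in\mathcal S(N')$. By (b) and (c), $\sigma\cup\sigma'$ is valid, so these are partial homomorphisms. They form a family closed under restriction. A member with fewer than $h$ constants extends to any further constant: restrict $\sigma\cup\sigma'$ to the gates that contain a pebbled constant outside the base, and apply (a). Hence no member is $h$-winning, and in particular $b\mapsto b$ is not.

By Lemma 1, no $h$-variable semipositive program is correct on both $D_h$ and $D_h\times B$. Both have $O(7^h)$ constants, so it remains to bound their cliquewidth.

Since $U\cap P=U'\cap P'=\emptyset$, the ports of a gate are disjoint sets of constants outside the base. Build the networks recursively without the base. Label each constant by its triple in $B^3$ and by the number of its current bundle, or $0$ if it is in none. In the recursive step, temporarily add the index of $N_i$ to the label, take the union, insert the links, and relabel. Join $N$ and $N'$ in the same way.

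Finally add the base, with a separate label for each of its constants. Its facts with any other constant depend only on the triple of that constant. This uses $O(|B|^3)$ labels, independently of $h$. Pairing each label with an element of $B$ gives an expression for $D_h\times B$. So we may take $k_0=O(|B|^4)$. ∎

## 5 Stratified Negation

By Theorem 4, negating database atoms does not overcome a switch. Negating derived predicates does, even though OMQs are monotone.

**Theorem 5.** *For every $k$, every OMQ from $(\mathcal{ALCI},\mathrm{UCQ})$ has a stratified Datalog rewriting on the databases of cliquewidth at most $k$.*

These OMQs are definable in $\mathrm{MSO}_1$ (Bienvenu et al. 2014). Apart from this, we use only that an answer on an induced subdatabase of $D$ is an answer on $D$. We treat a sentence $\varphi$ of quantifier rank $\rho$. Answer variables can be regarded as singleton concept names and carried along as extra arguments of all predicates.

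The program recovers parts of an unknown layout by reachability in graphs defined from a few parameters. This idea is due to Grohe and Neuen (2019), and a directed version appears in Bojańczyk et al. (2025).

*Proof.* Let $M(u,w)$ be the set of roles and inverse roles that lead from $u$ to $w$. A *frame* is a pair $(\bar a,\bar e)$ of tuples of constants, of lengths $k$ and $k^2$. The *color* of $u$ in the frame is the atomic type of $u\bar a\bar e$.

Let $a(u)$ be the first entry $a$ of $\bar a$ with $M(a,e)=M(u,e)$ for all $e$ in $\bar e$, or the first entry of $\bar a$ if there is no such $a$. The *digraph of the frame* has an arc $u\to w$ iff $M(u,w)\ne M(a(u),w)$. Thus:

$(\dagger)$ If there is no arc $u\to w$, then the colors of $u$ and $w$ determine $M(u,w)$.

*Frames of a layout.* For the analysis, fix a linear order on the constants and the layout of a $k$-expression. For a non-root node $s$, let $\bar a$ list the least members of the $s$-twin classes. Let $\bar e$ list constants outside $V_s$ that distinguish any two of these classes. At the root, let all entries be the least constant. We speak of *$s$-colors*, and write $\sim_s$ for strong connectivity in the digraph of this frame.

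On $V_s$, the $s$-color determines the twin class, and $a(u)$ is an $s$-twin of $u$. So no arc leaves $V_s$. The $s$-color also determines the $t$-color on $V_s$ for every ancestor $t$, since each entry of the frame of $t$ lies outside $V_s$ or is an entry of the frame of $s$.

We claim that, as $t$ ranges over the ancestors of $s$, including $s$, there are at most $K=K(k,\Sigma)$ different restrictions of $\sim_t$ to $V_s$. For $u,w\in V_s$, the set $M(a(u),w)$ in the frame of $t$ is a function of the $s$-colors of $u$ and $w$. That function determines the arcs inside $V_s$. The arcs between $u\in V_s$ and a given constant outside $V_s$ depend only on the $s$-color of $u$. So the connections through paths outside $V_s$ are described by a binary relation on $s$-colors. There are boundedly many such functions and relations, which proves the claim.

Let $\mathcal P_s$ be the partition of $V_s$ by all $\sim_t$ with $t$ a non-root ancestor of $s$, including $s$. At the root it has one class. Each class at a child is contained in a class at its parent. By the claim, and because no arc of the frame of $s$ leaves $V_s$, each class is an intersection of at most $K$ strong components.

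*The program.* A *descriptor* $\bar p$ consists of a constant $v$, a frame that supplies colors, and at most $K$ further frames. It defines the set $X(\bar p)$ of constants that lie in the strong component of $v$ for each of the further frames. Membership in $X(\bar p)$ is definable in semipositive Datalog. The *type* of $Y\subseteq X(\bar p)$ is the rank-$\rho$ MSO type of $D[Y]$ expanded by the colors. Let $L$ be the number of types.

For each type $\tau$ we use a predicate $T_\tau(\bar p)$, which is derived only if some subset of $X(\bar p)$ has type $\tau$. Initial rules handle singleton subsets. The recursive rules are
$$T_\tau(\bar p)\leftarrow \mathit{Fit}_\theta(\bar p,\bar p_1,\dots,\bar p_j),\;T_{\tau_1}(\bar p_1),\dots,T_{\tau_j}(\bar p_j)\qquad(j\le2L^K).$$
Here $\mathit{Fit}_\theta$ says that the $X(\bar p_i)$ are disjoint subsets of $X(\bar p)$ and that the finite table $\theta$ correctly gives

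- the $\bar p$-color of each $u\in X(\bar p_i)$, from $i$ and its $\bar p_i$-color;
- $M(u,w)$ for all $u\in X(\bar p_i)$ and $w\in X(\bar p_l)$ with $i<l$, from $i$, $l$, and their respective colors.

This is first-order over the sets $X(\cdot)$, so it is definable in lower strata. By the Feferman–Vaught theorem for disjoint unions and quantifier-free interpretations (see Makowsky 2004), $\theta$ and the types $\tau_i$ of sets $Y_i\subseteq X(\bar p_i)$ determine the type of $\bigcup_iY_i$. That type is $\tau$. The goal is derived from any $T_\tau(\bar p)$ such that $\tau$ implies $\varphi$. The program is sound because $\varphi$ passes from induced subdatabases to $D$.

*Pumping.* We claim that every nonempty $Y\subseteq V_s$ has a nonempty subset of the same type, with respect to $s$-colors, that meets at most $L^K$ classes of $\mathcal P_s$. Split $Y$ by one of the relations $\sim_t$ into $Y_1,Y_2,\dots$, ordered so that no arc leads from an earlier part to a later one. By $(\dagger)$, the type obtained by appending a part is a fixed function of the type of the prefix and the type of the part. This remains true when parts are omitted or replaced by subsets.

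If two prefixes have the same type, delete the parts by which they differ. Eventually at most $L$ parts remain. Repeat this inside each part with the next of the at most $K$ relations. This proves the claim.

*Completeness.* We show by induction on $s$ that if $\bar p$ describes a class of $\mathcal P_s$ with $s$-colors, then $T_\tau(\bar p)$ is derived for the type $\tau$ of every nonempty $Y\subseteq X(\bar p)$. Leaves are covered by the initial rules.

For children $s_1,s_2$, shrink $Y\cap V_{s_1}$ and $Y\cap V_{s_2}$ by pumping. The colors at the children determine the $s$-colors and the facts between the two sides, so the type of $Y$ is unchanged. Now $Y$ meets at most $2L^K$ classes of $\mathcal P_{s_1}$ and $\mathcal P_{s_2}$, all contained in $X(\bar p)$. Their descriptors satisfy some $\mathit{Fit}_\theta$. For classes of different children this holds because colors determine twin classes, and for classes of the same child it follows from $(\dagger)$. So a recursive rule derives $T_\tau(\bar p)$.

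At the root, take $Y$ to be the set of all constants. If $D\models\varphi$, the goal is derived. ∎

## 6 Conclusion

Bounded cliquewidth makes every OMQ from $(\mathcal{ALCI},\mathrm{AQ})$ tractable, but only the OMQs without a switch are Datalog rewritable for every bound on the cliquewidth. In this respect it differs from both bounded treewidth and bounded linear cliquewidth.

For UCQs, Theorem 3 gives a sufficient condition, and we leave the exact classification open. The proof of Theorem 4 does not transfer directly, since the translation back from CSPs needs high girth while our instances contain large bicliques. We also leave open the complexity of deciding the dichotomy, and the least cliquewidth at which rewritability can fail.
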